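# When do the Kolmogorov-Smirnov and Wilcoxon-Mann-Whitney criteria choose the same projection?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multivariate two-sample location problem can be made univariate by projecting the data along the direction of a linear classifier. For elliptic distributions this is well justified: the best linear classifier, which maximizes the Kolmogorov-Smirnov distance, also gives the best direction for the Wilcoxon-Mann-Whitney test. We ask for which other distributions the two criteria have a common optimal direction for every shift. We prove that there are none among centrally symmetric log-concave distributions, without any smoothness or support condition. This is sharp in Borell's scale of concavity. For every $s<0$ and every dimension $d\ge2$, we construct a non-elliptic $s$-concave density, with any prescribed number of finite moments, for which the two directions always coincide. We also characterize the existence of a direction that is most powerful at all sample sizes. The results on the two criteria carry over to sign and signed rank tests for matched pairs.

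**Keywords :** Area under the ROC curve, Elliptic symmetry, Floating body, Half-space depth, Liouville theorem, Log-concavity, Radon transform.

## 1 Introduction : the choice of a projection in the two-sample location problem

Let $X_1,\ldots,X_{n_1}$ and $Y_1,\ldots,Y_{n_2}$ be independent random samples from distributions $F$ and $G=F(\cdot-\mu)$ on $R^d$, $d\ge 2$, and consider testing $\mu=0$. Write $F_\beta$ and $G_\beta$ for the distribution functions of $\beta'X$ and $\beta'Y$. A rank test applied to the projected data is distribution-free, and it remains so when $\beta$ is learnt from a separate subsample (Clémençon, Depecker and Vayatis, 2009; Ghosh and Biswas). The one sided Kolmogorov-Smirnov (KS) and Wilcoxon-Mann-Whitney (WMW) tests suggest two criteria for choosing the unit vector $\beta$:
$$K(\beta,\mu)=\sup_t\{F_\beta(t)-G_\beta(t)\},\qquad U(\beta,\mu)=P(\beta'X<\beta'Y).$$
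With equal priors, the best rule that thresholds $\beta'X$ has error $(1-K)/2$, so maximizing $K$ means finding the best linear classifier. The quantity $U$ is the area under the ROC curve, and also the mean of the normalized WMW statistic.

For normal distributions, Fisher's direction is optimal for both criteria (see Su and Liu, 1993). Ghosh and Chaudhuri (2005) studied the classifiers obtained from the empirical criteria, and showed that both attain the Bayes risk in elliptic location models. Ghosh and Biswas (Proposition 2.1) proved that in such models the Bayes direction maximizes the finite sample powers of the KS and WMW tests. This motivates their use of a classifier to construct a test. When nonlinear scores are allowed, the likelihood ratio is optimal for both criteria, whatever $F$ may be (see Clémençon, Limnios and Vayatis, 2023). In general, however, classifiers with equal error rates can have different ROC areas (Cortes and Mohri, 2003). To our knowledge, it has not been asked whether elliptic symmetry is *necessary* for the agreement of the optimal linear directions.

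The closest characterizations we know start from stronger structure. Eaton (1986) characterized spherical distributions by the linearity of their regressions, and Eaton (1981) studied distributions whose projections differ only in scale. The depth regions of a distribution are its floating bodies (Nagy, Schütt and Werner, 2019), and work on the homothety conjecture derives ellipticity from a homothety between a convex body and its floating bodies (Schütt and Werner, 1994; Werner and Ye, 2011; see arXiv:2612.31613 for the symmetric planar case). In our problem, neither linearity nor homothety is given, and they may fail.

In this article, we show that agreement for all shifts forces elliptic symmetry when $F$ is symmetric and log-concave (Theorem 3.1). The proof reduces the problem to a mean value equation for regression functions and establishes a Liouville theorem for that equation. We then show that the conclusion fails under every weakening of log-concavity in Borell's scale (Theorem 4.1).

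## 2 Equations implied by the agreement of the two directions

Throughout, $F$ has an even density $f$. For $s<0$, $f$ is called $s$-concave if $f^s$ is convex. Log-concavity is the case $s=0$, and the classes grow as $s$ decreases. Let $C$ be the interior of the support of $F$, let $b_\beta=\sup_{z\in C}\beta'z$, and let $q_u(\beta)$ be the $u$-quantile of $\beta'X$. The letter $c$ denotes positive constants that may change from line to line. We use two known facts, valid when $f$ is even and $s$-concave with $s>-1/(d+1)$.

**(F1)** (Borell, 1975) The set $C$ is convex and $f$ is continuous on it. For unit $\beta$, the densities $f_\beta$ of $\beta'X$ are even, unimodal and uniformly bounded, and they are positive and continuous on $(-b_\beta,b_\beta)$. Log-concavity is preserved by projection and convolution, and it implies $f(z)\le ce^{-\|z\|/c}$.

**(F2)** (Meyer and Reisner, 1991, for convex bodies; Bobkov, 2010, for measures) For each $u\in(1/2,1)$, the function $q_u$ is a norm on $R^d$.

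Let $H$ be the distribution of $(X_1+X_2)/2$. By symmetry and unimodality, for $\beta'\mu\ge0$,
$$K(\beta,\mu)=2F_\beta(\beta'\mu/2)-1,\qquad U(\beta,\mu)=H_\beta(\beta'\mu/2).\tag{1}$$
For $\mu\neq0$, all maximizers of either criterion satisfy $\beta'\mu>0$. We call $F$ **concordant** if, for every $\mu\ne0$, some unit vector maximizes both $K(\cdot,\mu)$ and $U(\cdot,\mu)$. By (1), the two sets of maximizers are equal whenever there is one strictly increasing function $\psi$ such that
$$H_\beta=\psi\circ F_\beta\quad\text{for all }\beta\neq 0.\tag{2}$$

Define
$$A(z)=\max_{\|\beta\|=1}F_\beta(\beta'z),\qquad D_u=\{z:A(z)\le u\},\quad 1/2<u<1.$$
Thus $1-A$ is the half-space depth. The function $A$ is Lipschitz, $A(0)=1/2$, and $A<1$ exactly on $C$. Along each ray from the origin, $A$ increases strictly inside $C$ and tends to 1. Hence $\partial D_u=\{A=u\}$. Since $D_u=\{z:\beta'z\le q_u(\beta)\ \forall\beta\}$, (F2) shows that $D_u$ is a convex body with support function $q_u$.

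**PROPOSITION 2.1.** *If $F$ is log-concave and concordant, then (2) holds.*

PROOF. Let $B(z)=\max_{\|\beta\|=1}H_\beta(\beta'z)$. Since $H$ is even and log-concave with the same support as $F$, the function $B$ has the properties just listed for $A$. Given $z\ne0$, let $\beta$ be a common maximizer for $\mu=2z$. For $y\perp\beta$ we have $B(z+y)\ge H_\beta(\beta'z)=B(z)$. By Lemma 1 (see Appendix), $B$ takes a constant value $\psi(u)$ on $\partial D_u$. Strict monotonicity along rays gives $\{B\le\psi(u)\}=D_u$. Equating support functions, we get
$$H_\beta^{-1}(\psi(u))=q_u(\beta)\quad\text{for all }\beta\neq0.\tag{3}$$
Extending $\psi$ by symmetry gives (2). ∎

Differentiation in $\beta$ turns this nonlinear equation into a linear one. For a univariate density $p$, put
$$k_t(x)=\frac{p(x)p(2t-x)}{(p*p)(2t)}.\tag{4}$$
This is the conditional density of one of two independent observations from $p$, given that their average is $t$. It is symmetric about $t$.

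**PROPOSITION 2.2.** *Let $F$ be log-concave, let $\beta\perp\gamma$ be unit vectors, and put $r(t)=E(\gamma'X\mid\beta'X=t)$ for $|t|<b_\beta$. Then $r$ is odd and continuous, and*
$$\frac{d}{d\epsilon}q_u(\beta+\epsilon\gamma)\Big|_{\epsilon=0}=r(q_u(\beta)),\qquad |r(q_u(\beta))|\le q_u(\gamma).\tag{5}$$
*If $F$ is concordant, then with $p=f_\beta$,*
$$r(t)=\int r(x)k_t(x)\,dx,\qquad |t|<b_\beta.\tag{6}$$

PROOF. We use the version $r(t)=f_\beta(t)^{-1}\int_{\beta^\perp}\gamma'y\,f(t\beta+y)\,dy$. Write
$$F_{\beta+\epsilon\gamma}(t)=\int_{\beta^\perp}\int_{-\infty}^{t-\epsilon\gamma'y}f(x\beta+y)\,dx\,dy.$$
A hyperplane that meets $C$ meets $\partial C$ in a relatively null set. So, by dominated convergence, this function is continuously differentiable in $(\epsilon,t)$ near $\{0\}\times(-b_\beta,b_\beta)$. At $\epsilon=0$ its partial derivatives are $-f_\beta(t)r(t)$ and $f_\beta(t)$. The implicit function theorem gives the identity in (5), and the inequality follows because $q_u$ is a norm.

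The same calculation applies to $H$. By Fubini's theorem, its regression function is
$$E\{\gamma'(X_1+X_2)/2\mid\beta'(X_1+X_2)=2t\}=\int r(x)k_t(x)\,dx.$$
Differentiating (3) in the direction $\gamma$ gives (6) for $t>0$. The remaining values follow by oddness. ∎

## 3 A characterization of elliptic symmetry for log-concave distributions

**THEOREM 3.1.** *Let $F$ have an even log-concave density on $R^d$, $d\ge2$. Then $F$ is concordant if and only if it is elliptically symmetric.*

PROOF. If $F$ is elliptic with scatter matrix $\Sigma$, both criteria are non-decreasing functions of $\beta'\mu/(\beta'\Sigma\beta)^{1/2}$, so $F$ is concordant.

Conversely, let $F$ be concordant. We claim that for almost every unit $\beta$ and every unit $\gamma\perp\beta$, the function $r$ of Proposition 2.2 is linear.

*Bounded support.* The support function $\beta\mapsto b_\beta$ is differentiable almost everywhere. At a point of differentiability, the closure of $C$ has exactly one point $z$ with $\beta'z=b_\beta$. Therefore $r(t)\to\gamma'z$ as $t\uparrow b_\beta$. The function $r(t)-t\gamma'z/b_\beta$ is then continuous on $[-b_\beta,b_\beta]$, vanishes at the end points and satisfies (6). If its maximum were positive, (6) would fail at the largest maximizer $t$, since $k_t$ has positive mass to the right of $t$. The same argument applies to its negative. So $r$ is linear.

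*Unbounded support.* The set $\{\beta:b_\beta<\infty\}$ is a proper subspace, so $f_\beta>0$ on $R$ for almost every $\beta$. To apply Lemma 2, we need a growth bound for $r$.

Put $\Lambda_\beta=-\log(1-F_\beta)$, $u_j=1-\exp(-2^j)$ and $N_j=q_{u_j}$ for $j\ge1$. Each $\Lambda_\beta$ is convex with $\Lambda_\beta(0)=\log2$. Hence
$$N_{j+1}\le\frac{2^{j+1}-\log2}{2^j-\log 2}\,N_j\le3N_j.$$
Let $z_j$ be a point of $D_{u_j}$ farthest from the origin. The set of unit vectors with $|\beta'z_j|<j^{-2}\|z_j\|$ has measure $O(j^{-2})$. By the Borel-Cantelli lemma, almost every $\beta$ lies in only finitely many of these sets. For such $\beta$, large $j$ and $2^j\le\Lambda_\beta(t)<2^{j+1}$, (5) gives
$$|r(t)|\le N_{j+1}(\gamma)\le3\|z_j\|\le3j^2|\beta'z_j|\le3j^2N_j(\beta)\le3j^2t.$$
Thus $|r(t)|\le ct\{\log\Lambda_\beta(t)\}^2$ for large $t$, and $r$ is linear by Lemma 2. This proves the claim.

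Now (5) shows that, for almost every $\beta$, the tangential derivatives of $\log q_u$ at $\beta$ do not depend on $u$. The Lipschitz function $\log(q_u/q_{3/4})$ is therefore constant on the unit sphere, which is connected. Consequently $\beta'X\overset{d}{=}q_{3/4}(\beta)Z$ for a single random variable $Z$. Taking variances, we see that $q_{3/4}(\beta)^2$ is proportional to $\beta'\Sigma\beta$, where $\Sigma=Var(X)$. So the characteristic function of $X$ is a function of $\beta'\Sigma\beta$, and $F$ is elliptic. ∎

This yields a converse of Proposition 2.1 of Ghosh and Biswas at any given sample sizes.

**COROLLARY 3.2.** *Let $F$ be even and log-concave but not elliptic, and fix any $n_1,n_2\ge1$. There is a non-empty open set of shifts with the following property. For each direction of a best linear classifier, there is a level at which another direction gives the one sided WMW test strictly higher power.*

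PROOF. By continuity and compactness, the set of $\mu\neq0$ for which $K$ and $U$ have no common maximizer is open. It is non-empty by Theorem 3.1. For $W_\beta=\sum_{i,j}I(\beta'X_i<\beta'Y_j)$ we have
$$n_1n_2U(\beta,\mu)=\sum_{w=1}^{n_1n_2}P(W_\beta\ge w).$$
Each term is the power of the WMW test at a level that does not depend on $\beta$. A direction that does not maximize $U$ cannot maximize all these terms. ∎

For example, the corollary applies to the uniform distribution on a cube and to independent Laplace or logistic coordinates.

## 4 Non-elliptic concordant distributions with polynomial tails

Distributions whose projections differ only in scale satisfy (2). The symmetric stable laws provide non-elliptic examples, but such examples cannot have finite variance. One might therefore expect a moment condition to replace log-concavity in Theorem 3.1. It does not.

**THEOREM 4.1.** *For every $d\ge2$, $s<0$ and $k>0$, there is an even, positive, twice continuously differentiable $s$-concave density on $R^d$, with finite moments of order $k$, that is not elliptically symmetric and for which $K(\cdot,\mu)$ and $U(\cdot,\mu)$ have the same maximizers for every $\mu\ne0$.*

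The idea is as follows. If the average of two variables with polynomial tails has a large value $t$, then typically one of them is near $2t$ and the other is bounded. So, to first order, (2) does not detect a modulation of the tail that is periodic in $\log_2t$. The same periodicity occurs in Lévy's semistable laws. We correct such modulations to exact solutions and let them vary with $\beta$.

Write $\langle z\rangle=(1+\|z\|^2)^{1/2}$. Let $S^b_n$ be the Banach space of $C^n$ functions on $R$ with finite norm
$$\|g\|_{b,n}=\max_{j\le n}\sup_t\langle t\rangle^{b+j}|g^{(j)}(t)|,$$
and let $S^b=\bigcap_nS^b_n$.

PROOF. Choose a non-integer $\nu>\max(k,d+2)$ with $s\le-2/(\nu+d)$, and an integer $l>\nu+d+2$. Let $f_0(z)\propto\langle z\rangle^{-\nu-d}$ be a multivariate $t$ density. Its projections along unit vectors all have the density $p_0(t)\propto\langle t\rangle^{-\nu-1}$.

Apply Lemma 4 with $n=2l$ and $N>\nu/2$. It gives a smooth injective $N$-parameter family of even densities $p_v$ through $p_0$, all satisfying (2) with the same $\psi$. The map
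$$v\mapsto\Big(\int t^{2i}p_v(t)\,dt\Big)_{0<2i<\nu}$$
is smooth, and its target has dimension less than $N$. In any ball about the origin, take a point where its rank is maximal. The rank is constant near this point, so the level set through it contains a smooth injective curve $v(\tau)$, $0\le\tau\le1$.

Fix $\epsilon>0$. By taking the ball small and slowing down the curve, we can make
$$w(\beta,t)=p_{v(\beta_1^2)}(t)-p_0(t),\qquad\|\beta\|=1,$$
satisfy the hypotheses of Lemma 5, where $\beta_1$ is the first coordinate of $\beta$. Let $g$ be the function given by that lemma, and put $f=f_0+g=f_0(1+\theta)$. Then
$$|\partial^\alpha\theta(z)|\le c\epsilon\langle z\rangle^{-|\alpha|},\qquad|\alpha|\le2.$$
For small $\epsilon$, $f$ is a positive even density whose projection along $\beta$ is $p_{v(\beta_1^2)}$. It has finite moments of all orders below $\nu$. The Hessian of $\langle z\rangle^2(1+\theta)^{-2/(\nu+d)}$ is $2I+O(\epsilon)$, uniformly in $z$. Hence $f^{-2/(\nu+d)}$ is convex for small $\epsilon$, and so is $f^s$.

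Since $-2/(\nu+d)>-1/(d+1)$, (F1) and (1) apply. As (2) holds, the two criteria have the same maximizers. Finally, the projections along unit vectors have a common variance but not a common distribution. This is impossible for an elliptic distribution. ∎

Thus, among even $s$-concave densities with finite variance, concordance characterizes elliptic symmetry exactly when $s\ge0$.

## 5 Optimality at all sample sizes, matched pairs and related issues

Theorem 4.1 concerns the criteria $K$ and $U$. If one direction is required to maximize power at all sample sizes, rigidity returns, even for polynomial tails.

**THEOREM 5.1.** *Let $f$ be even and $s$-concave with $s>-1/(d+1)$. The following are equivalent.*

*(i) For every $\mu\ne0$, some direction maximizes the power of the one sided WMW test at all sample sizes and all levels.*

*(ii) The distributions $F_\beta$, $\beta\ne0$, differ only in scale.*

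*If $F$ has finite variance, both are equivalent to elliptic symmetry.*

PROOF. Under (ii), every such power is a non-decreasing function of $\beta'\mu/q_{3/4}(\beta)$, which gives (i).

Assume (i). For $n_1=1$, the non-randomized WMW tests reject when $\beta'X_1$ lies below the $j$-th smallest projected $Y$. Let $n_2\to\infty$ and $j/n_2\to1-v$, where $1/2\le v<1$. The power converges to $F_\beta(\beta'\mu-q_v(\beta))$, with $q_{1/2}=0$. So the direction in (i) maximizes this expression for every $v$. Taking $v=1/2$ shows that it attains the maximum in $A(\mu)$. Lemma 1 now shows that
$$B_v(z)=\max_{\|\beta\|=1}F_\beta(\beta'z-q_v(\beta))$$
is constant on each $\partial D_w$.

For $w>v>1/2$, this constant $u$ lies in $(1/2,1)$. The equation $B_v(z)=u$ says that $\beta'z\le q_u(\beta)+q_v(\beta)$ for all unit $\beta$, with equality for some $\beta$. Hence $\partial D_w\subset\partial(D_u+D_v)$. These two convex bodies must then be equal, so $q_w=q_u+q_v$.

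It follows that $T=F_\gamma^{-1}\circ F_\beta$ satisfies $T(x)=T(x-y)+T(y)$ for $0<y<x<b_\beta$. Being continuous, $T$ is linear, and this proves (ii). The last assertion follows as at the end of the proof of Theorem 3.1. ∎

For matched pair data, let the differences $\xi_i$ have the density $f(\cdot-\mu)$. The criteria for the sign test and the signed rank test are
$$P(\beta'\xi_1>0)=F_\beta(\beta'\mu),\qquad P\{\beta'(\xi_1+\xi_2)>0\}=H_\beta(\beta'\mu).$$
By (1), their maximizers are those of $K(\cdot,2\mu)$ and $U(\cdot,2\mu)$. So Theorems 3.1 and 4.1 hold unchanged for these two criteria.

Theorem 3.1 also has a geometric form. If the depth regions of an even log-concave $F$ and those of $H$ form the same family of sets, then (3) holds, and $F$ is elliptic. For the uniform distribution on a symmetric convex body, this characterizes ellipsoids.

Central symmetry is used both in (1) and in (F2). We have not settled the case of asymmetric log-concave distributions.

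## Appendix

**LEMMA 1.** *Assume (F1) and (F2), and let $B$ be a Lipschitz function on $R^d$. Suppose that for each $z\in C\setminus\{0\}$, some $\beta$ attaining the maximum in $A(z)$ satisfies $B\ge B(z)$ on $z+\beta^\perp$. Then $B$ is constant on each $\partial D_u$.*

PROOF. Let $z(u,\theta)$ be the point of $\partial D_u$ on the ray through the unit vector $\theta$. It is continuous in $u$, and Lipschitz in $\theta$ for fixed $u$. The inverse map $z\mapsto(A(z),z/\|z\|)$ is locally Lipschitz, so it takes null sets to null sets. By the theorems of Rademacher and Fubini, for almost every $u$ and then almost every $\theta$, $B$ is differentiable at $z=z(u,\theta)$ and $z(u,\cdot)$ is differentiable at $\theta$.

At such a point, the hypothesis makes $\nabla B(z)$ a multiple of $\beta$. Also $\beta'z(u,\cdot)$ attains its maximum $q_u(\beta)$ at $\theta$. By the chain rule, $B(z(u,\cdot))$ has derivative zero at $\theta$. This Lipschitz function on the sphere is therefore constant for almost every $u$, and by continuity for every $u$. ∎

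**LEMMA 2.** *Let $p$ be an even, positive, log-concave density on $R$, and put $\Lambda(t)=-\log\int_t^\infty p$. Let $r$ be odd and continuous, with $|r(t)|\le ct\{\log\Lambda(t)\}^2$ for large $t$. If $r(t)=\int r(x)k_t(x)\,dx$ for all $t$, then $r$ is linear.*

PROOF. We use the classical scheme of deducing a Liouville theorem from the decay of oscillations. The work lies in obtaining estimates that are uniform over scales. We write $k_t$ also for the corresponding measure. It has three properties.

(a) Its mean is $t$.

(b) For $t\le t'$, the ratio $k_t/k_{t'}$ is non-increasing, by log-concavity.

(c) For $y\ge0$, we have $k_t\{\Lambda>2\Lambda(t)+y\}\le e^{-y}$.

To see (c), take independent $Z_1,Z_2\sim p$. By (b),
$$k_t(x,\infty)\le P(Z_1>x\mid Z_1+Z_2\ge2t)\le e^{-\Lambda(x)+2\Lambda(t)}.$$
Note also that $|x|$ and $\Lambda(|x|)$ have all moments under $p$, and hence under each $k_t$.

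*Step 1 : killing at the origin.* Let $(\zeta_n)$ be the Markov chain with kernel $k$, and let $\sigma=\inf\{n\ge0:\zeta_n\le0\}$. From a starting point $t>0$, the law of $\zeta_\sigma$ is a mixture of the restrictions of $k_y$, $y>0$, to $(-\infty,0]$. So (b) implies:
$$\text{given }\sigma<\infty,\ \ |\zeta_\sigma|\text{ is stochastically smaller than }|\zeta|,\text{ where }\zeta\sim k_0.\tag{7}$$
For $g$ equal to $r$ or to the identity function, define
$$g^\circ(t)=g(t)-E_t[g(\zeta_\sigma);\sigma<\infty].$$
Then $g^\circ=0$ on $(-\infty,0]$, and $g^\circ(t)=\int g^\circ k_t$ for $t>0$ by (a) and the Markov property. By (7), $g-g^\circ$ is bounded on $(0,\infty)$.

Let $\ell$ denote $g^\circ$ for the identity function. For $t>0$ we have $t\le\ell(t)\le t+c$ and $\ell(t)\ge\int_{-\infty}^0|x|k_t(x)\,dx$. So $\ell$ is bounded away from zero on $(0,\infty)$. The function $v=r^\circ/\ell$ is thus bounded on bounded subsets of $(0,\infty)$, and it is $O(\{\log\Lambda\}^2)$ at infinity.

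*Step 2 : a representation of $v$.* Fix $a_0\ge1$ with $\Lambda(a_0)\ge2$, and let $a\ge a_0$ and $0<t\le a$. No constant below depends on $a$ or $t$.

Let $\tau$ be the exit time from $(0,a]$, and let $\pi$ be the law of $\zeta_\tau$ given $\zeta_\tau>a$. By (b), $\pi$ is stochastically smaller than $k_a$ conditioned on $(a,\infty)$. Put $\pi_1=\int k_x\,\pi(dx)$. Applying (c) twice gives
$$\int\Lambda^j\,d\pi+\int\Lambda^j\,d\pi_1\le c\Lambda(a)^j,\qquad j=1,2.$$
Convexity of $\Lambda$ gives $y\le2a\Lambda(y)/\Lambda(a)$ for $y\ge a$. Therefore $\ell\le ca\{1+\Lambda/\Lambda(a)\}$ and $a\le\int\ell\,d\pi\le ca$.

The time $\tau$ is almost surely finite, $g^\circ$ is bounded on $(0,a]$, and $g^\circ(\zeta_\tau)$ is integrable. Optional stopping, followed by one more step of the chain, yields
$$g^\circ(t)=P_t(\zeta_\tau>a)\int g^\circ\,d\pi=P_t(\zeta_\tau>a)\int g^\circ\,d\pi_1.$$
Dividing the identity for $r^\circ$ by that for $\ell$, we obtain
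$$v(t)=\int v\,dQ_t,\qquad Q_t(dy)=\frac{\ell(y)\,\pi_1(dy)}{\int\ell\,d\pi}.$$
Here $Q_t$ is a probability measure on $(0,\infty)$, and the bounds above give
$$\int\Lambda\,dQ_t\le c_1\Lambda(a).\tag{8}$$

*Step 3 : a common component of the measures $Q_t$.* Let $\phi$ be $-\log p$ minus a supporting line at $a$. Then $\phi\ge0$, $\phi(a)=0$ and $k_x(y)\propto e^{-\phi(y)-\phi(2x-y)}$. Choose $h>0$ with $\phi(a+h)+\phi(a-h)=1$, and let $J=[a,a+h/4]$.

For $x,y\in J$, we have $\phi(y)+\phi(2x-y)\le2$. One of the two values $\phi(a\pm h)$ is at least $1/2$, so convexity gives
$$\phi(x+z)+\phi(x-z)\ge\frac{z-h/4}{2h}\qquad\text{for }x\in J,\ z\ge5h/4.$$
The normalizing constant of $k_x$ is therefore at most $2(5h/4+2he^{-1/2})\le5h$. Hence $k_x(y)\ge e^{-2}/(5h)$ on $J\times J$. In particular, $\pi(J)\ge2k_a(J)\ge e^{-2}/10$.

So $\pi_1$ dominates a fixed multiple of the uniform distribution $\lambda_J$ on $J$. Since $\ell\ge a$ on $J$, there is a constant $\delta\in(0,1/2]$ such that
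$$Q_t=\delta\lambda_J+(1-\delta)\bar Q_t$$
for a probability measure $\bar Q_t$. The interval $J$ does not depend on $t$.

*Step 4 : $v$ is constant.* Let $\omega(a)$ be the oscillation of $v$ on $(0,a]$. For $0<\eta<1$, the number $M=\sup_{a\ge a_0}\omega(a)/\Lambda(a)^\eta$ is finite. Take $t,t'\in(0,a]$, $Y\sim\bar Q_t$ and $Y'\sim\bar Q_{t'}$. By (8) and Jensen's inequality,
$$|v(t)-v(t')|\le(1-\delta)\,E\,\omega(\max\{a,Y,Y'\})\le(1-\delta)M\{(1+4c_1)\Lambda(a)\}^\eta.$$
So $M\le(1-\delta)(1+4c_1)^\eta M$. For small $\eta$ this forces $M=0$, and $v$ equals a constant $\kappa$.

*Step 5 : removing the boundary term.* The odd continuous function $e(t)=r(t)-\kappa t$ now satisfies $e(t)=E_t[e(\zeta_\sigma);\sigma<\infty]$ for $t>0$. By (7), $M_1=\sup|e|$ is finite. If $M_1>0$, choose $\epsilon>0$ with $|e|\le M_1/2$ on $[-\epsilon,\epsilon]$. Using (7) again, we get
$$M_1\le M_1\{1-k_0([-\epsilon,\epsilon])/2\},$$
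a contradiction. Hence $r(t)=\kappa t$. ∎

**LEMMA 3.** *Let $b,b'>2$, $g\in S^b_n$ and $w\in S_n^{b'}$. Let $\chi:R\to[0,1]$ be smooth, equal to 1 on $[-1/8,1/8]$ and to 0 outside $[-1/4,1/4]$. For $j\le n$ and $|t|\ge1$,*
$$(g*w)^{(j)}(t)=I(g,w)+I(w,g)+O(\|g\|\|w\|\,|t|^{1-b-b'-j}),$$
*where $I(g,w)=\int g^{(j)}(t-y)w(y)\chi(y/t)\,dy$. Moreover:*

*(i) $|I(g,w)|\le c\|g\|\|w\|\,|t|^{-b-j}$. For fixed $w$, also $|I(g,w)|\le\{\int|w|+o(1)\}\|g\|\,|t|^{-b-j}$ as $|t|\to\infty$, uniformly in $g$.*

*(ii) If $g\in S^b_{n+1}$, then $I(g,w)=g^{(j)}(t)\int w+O(\|g\|_{b,n+1}\|w\|\,|t|^{-b-1-j})$.*

PROOF. Fix $t$, and split each factor using the fixed cut-off $\chi(\cdot/t)$. The convolution of the two inner parts vanishes near $t$. The two mixed terms give $I(g,w)$ and $I(w,g)$. For the outer parts, the $j$-th derivative of one is $O(\|g\||t|^{-b-j})$, and the $L^1$ norm of the other is $O(\|w\||t|^{1-b'})$.

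Part (i) follows from $|g^{(j)}(t-y)|\le\|g\|\,|t|^{-b-j}|1-y/t|^{-b-j}$ and dominated convergence. Part (ii) follows from the mean value theorem and $\int|yw(y)|\,dy\le c\|w\|$. ∎

**LEMMA 4.** *Let $\nu>2$ and $n,N\ge1$. Let $p_0\propto\langle t\rangle^{-\nu-1}$ have distribution function $P_0$, let $H_0$ be the distribution function of the average of two independent observations from $p_0$, and put $\psi=H_0\circ P_0^{-1}$. There is an injective $C^\infty$ map $v\mapsto p_v$ from a neighbourhood of $0\in R^N$ into $S^{\nu+1}_n$, with value $p_0$ at 0, such that each $p_v$ is an even density and the corresponding distribution functions satisfy $H_v=\psi\circ P_v$.*

PROOF. Let $V$ be spanned by $N$ smooth odd functions that equal $t^{-\nu}\cos(2\pi i\log_2t)$ for $t\ge1$, where $i=1,\ldots,N$. Let $E$ be the space of odd functions in $S^{\nu+1/2}_{n+1}$. Then $V\cap E=\{0\}$.

For small $g=v+e\in V\oplus E$, the function $P=P_0+g$ is a distribution function with an even density $p$. Let $H$ be the distribution function of the corresponding average, and put $\Psi(g)=H-\psi\circ P$. We solve $\Psi(g)=0$ by the implicit function theorem.

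*Step 1 : $\Psi$ is a smooth map into $E$.* The function $\Psi(g)$ is odd and vanishes at infinity. So it suffices to show that its derivative in $t$ is a smooth function of $g$ with values in $S_n^{\nu+3/2}$. With $m_\infty=2^{1-\nu}$, this derivative is
$$\big[2(p*p)(2t)-m_\infty p(t)\big]-\{\psi'(P(t))-m_\infty\}\,p(t).\tag{9}$$

Write $p=\hat p+e'$, where $\hat p=p_0+v'\in S^{\nu+1}$, $\int\hat p=1$ and $\int e'=0$. Lemma 3 gives $\hat p*\hat p-2\hat p\in S^{\nu+2}$. It also shows that $\hat p*e'$ and $e'*e'$ lie in $S_n^{\nu+3/2}$, with the corresponding norm bounds. Since $v(2t)=2^{-\nu}v(t)$ for $|t|\ge1$, we have $4\hat p(2t)-m_\infty\hat p(t)\in S^{\nu+2}$. Hence the bracket in (9) is a continuous polynomial map into $S_n^{\nu+3/2}$. The case $g=0$ shows that $m=H_0'/p_0=\psi'\circ P_0$ satisfies $m-m_\infty\in S^1$.

For small $|z|$, put $\Theta(t,z)=P_0^{-1}(P_0(t)+z\langle t\rangle^{-\nu})$. For $t>0$, the function $t^\nu\{1-P_0(t)\}$ extends smoothly in the variable $1/t$ to $1/t=0$, with a positive value there. By the implicit function theorem, $\Theta/t$ is a positive smooth function of $(1/t,z)$ near $(0,0)$. The same holds as $t\to-\infty$. Therefore $\Gamma=m\circ\Theta-m_\infty$ satisfies
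$$|\partial_t^j\partial_z^i\Gamma(t,z)|\le c_{ij}\langle t\rangle^{-1-j}\quad\text{for all }i,j.$$
By the chain rule and Taylor's formula, the map
$$g\mapsto\psi'\circ P-m_\infty=\Gamma(\cdot,\langle\cdot\rangle^\nu g)$$
is smooth into $S^1_n$. So the second term of (9) is smooth into $S_n^{\nu+2}$.

*Step 2 : the linearization has index zero.* On $E$, the derivative of $\Psi$ at 0 is $-m(I-L)$, where
$$Le(t)=2(p_0*e)(2t)/m(t).$$
Multiplication by $m$ is an automorphism of $E$. By Lemma 3(i) and $m-m_\infty\in S^1$, for $j\le n+1$ and uniformly in $e$,
$$\langle t\rangle^{\nu+1/2+j}|(Le)^{(j)}(t)|\le\{2^{1/2-\nu}/m_\infty+o(1)\}\|e\|=\{2^{-1/2}+o(1)\}\|e\|$$
as $|t|\to\infty$. Thus, for a suitable $t_0$ and all $\tau\in[0,1]$,
$$\tfrac14\|e\|\le\|(I-\tau L)e\|+c\|Le\|_{C^{n+1}[-t_0,t_0]}.$$
The map from $e$ to the restriction of $Le$ to $[-t_0,t_0]$ is compact, because $p_0$ is smooth with bounded derivatives. Hence each $I-\tau L$ has a closed range and a finite dimensional kernel. The index is constant along a norm-continuous path of such operators (Kato, 1976, Chapter IV), so $I-L$ has index zero.

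*Step 3 : the linearization is injective.* Suppose $e=Le$, and put $r=e/p_0$. Then $r$ is odd and $C^1$, $r(t)=O(\langle t\rangle^{1/2})$, and $r(t)=\int rk_t$ with $p=p_0$ in (4). Suppose that $M=\sup_{t>0}r(t)/t$ is positive. For $t>0$,
$$M-\frac{r(t)}t=\int_0^\infty\{Mx-r(x)\}\,p_0(x)\,\frac{p_0(2t-x)-p_0(2t+x)}{t\,(p_0*p_0)(2t)}\,dx.$$
The integrand is non-negative, and it is positive for large $x$. So the left side is positive. Its lower limit as $t\downarrow0$ is positive by Fatou's lemma, since $p_0'<0$ on $(0,\infty)$. Its limit at infinity is $M$. It therefore has a positive infimum, which contradicts the definition of $M$. Applying the same argument to $-r$ gives $r=0$.

So $I-L$ is invertible. The implicit function theorem gives a smooth map $v\mapsto e(v)$ with $e(0)=0$ and $\Psi(v+e(v))=0$. Take $P_v=P_0+v+e(v)$. This family is injective because $V\cap E=\{0\}$. ∎

The last lemma is a finite order form of the moment conditions for the Radon transform (see Helgason, 1999).

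**LEMMA 5.** *Let $\nu>2$ be a non-integer and $l>\nu+d+2$ an integer. Let $w(\beta,t)$ be even in the unit vector $\beta$ and even in $t$. Suppose that $\beta\mapsto w(\beta,\cdot)\in S_{2l}^{\nu+1}$ has $C^l$ norm at most $\epsilon$, and that $w_i=\int t^{2i}w(\beta,t)\,dt$ does not depend on $\beta$ for $0\le2i<\nu$. Then there is an even $C^2$ function $g$ on $R^d$ whose integral over $\{z:\beta'z=t\}$ is $w(\beta,t)$, and*
$$|\partial^\alpha g(z)|\le c\epsilon\langle z\rangle^{-\nu-d-|\alpha|},\qquad|\alpha|\le2,$$
*where $c$ depends only on $\nu$, $d$ and $l$.*

PROOF. For $\rho\ge0$ and $\xi\in R^d$, define
$$W(\rho\beta)=\int\cos(\rho t)\,w(\beta,t)\,dt,\qquad\Pi(\xi)=\sum_{0\le2i<\nu}\frac{(-1)^iw_i\|\xi\|^{2i}}{(2i)!}.$$
By the moment assumption, $\Pi$ is a polynomial in $\xi$.

Let $\mathcal D$ be a product of at most $l$ operators, each of which is $\rho\partial_\rho$ or a derivative in $\beta$. On the function $w$, the operator $\rho\partial_\rho$ corresponds to $w\mapsto-\partial_t(tw)$. So $\mathcal DW$ is the cosine transform of a function whose norm in $S_l^{\nu+1}$ is $O(\epsilon)$. Integration by parts in the moments shows that its Taylor polynomial in $\rho$ of degree $\lfloor\nu\rfloor$ is $\mathcal D\Pi$. Hence
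$$|\mathcal D(W-\Pi)|\le c\epsilon\int\min\{|\rho t|^{\lfloor\nu\rfloor},|\rho t|^{\lceil\nu\rceil}\}\,|t|^{-\nu-1}dt\le c\epsilon\rho^\nu.$$
Integrating by parts $l$ times also gives $|\mathcal DW|\le c\epsilon\rho^{-l}$.

Let $\chi_1$ be a smooth, radial, compactly supported function equal to 1 on the unit ball, and put $W_1=W-\chi_1\Pi$. Then
$$|\partial^\alpha W_1(\xi)|\le c\epsilon\min\{\|\xi\|^\nu,\|\xi\|^{-l}\}\,\|\xi\|^{-|\alpha|},\qquad|\alpha|\le l.$$
Decompose $W_1$ smoothly into dyadic pieces supported where $\|\xi\|\asymp\lambda$. By integration by parts, a derivative of order $|\alpha|\le2$ of the inverse Fourier transform of such a piece is at most
$$c\epsilon\min\{\lambda^\nu,\lambda^{-l}\}\,\lambda^{d+|\alpha|}(1+\lambda\|z\|)^{-l}.$$
Since $l>\nu+d+2$, the sum over dyadic $\lambda$ is at most $c\epsilon\langle z\rangle^{-\nu-d-|\alpha|}$. The inverse transform of $\chi_1\Pi$ is a Schwartz function satisfying the same bound.

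Take $g$ to be the inverse Fourier transform of $W$. It is real, even and integrable. The Fourier transform of its projection along $\beta$ is $\rho\mapsto W(\rho\beta)$, so this projection is $w(\beta,\cdot)$. ∎
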